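# Recovering the Markov graph of RWIG with few walkers

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Random Walkers Induced temporal Graph (RWIG) model, $M$ independent walkers follow a hidden Markov chain on $N$ states, and only their co-locations are recorded. Shvydun, Almasan and Van Mieghem recover the transition matrix $P$, up to a placement problem, from cliques of up to $N^2$ walkers. We prove that $5N$ walkers determine every irreducible $P$ with $\operatorname{rank}P^2=\operatorname{rank}P$, up to an ambiguity that no number of walkers removes. This covers all reversible and all nonsingular chains. If $P$ is nonsingular and its steady-state probabilities are distinct, three walkers determine $P$ up to relabeling. When $N$ is known, two walkers suffice for almost every $P$. The linear order and the number three are optimal, and without the rank condition at least $N^2/4-4$ walkers can be necessary.

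**Index Terms**—Temporal Networks, RWIG, Markov Chains, Identifiability, Inverse Problems.

## 1 INTRODUCTION

Proximity data often show who was together at each moment without showing where. The RWIG model of Almasan et al. [2] describes such data by independent random walkers on a hidden Markov graph. Two walkers are linked whenever they occupy the same state. The inverse problem asks whether the resulting temporal network reveals the Markov graph.

Identifying a Markov chain from partial observations is a classical problem [3], [4]. It has been studied for returns to a fixed node [5], anonymous walks in which revisits are recognized [6], random node colors [7] and occupation times [8]. In RWIG no state is marked or colored, and the observer is never told whether two meetings at different times took place in the same state.

The strongest result that we know for this setting is due to Shvydun, Almasan and Van Mieghem [1, Theorem 4]. Let $s$ be the steady-state vector, and let $W_{xy}=s_xP_{xy}$. The probability that $r$ given walkers are together in two consecutive time slots is $\sum_{x,y}W_{xy}^r$. With $r$ running up to $N^2$, the Newton identities give the entries of $W$ as an unordered list. The entries must then be placed so that the row and column sums equal $s$. For a dense Markov graph this method needs $N^2$ walkers. Moreover, $W^T$ solves the placement problem whenever $W$ does, so a chain is not distinguished from its time reversal.

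We use correlations over longer time windows to reduce the number of walkers and to settle the placement. For irreducible chains we show the following.

- If $\operatorname{rank}P^2=\operatorname{rank}P$, then $5N$ walkers determine $P$ up to a relabeling that may change with time. This ambiguity persists for any number of walkers (Theorem 1).
- If $P$ is nonsingular and $s$ has distinct entries, then three walkers determine $P$ up to an ordinary relabeling, including the direction of time. Neither $N$ nor $s$ needs to be known (Theorem 2). Two walkers can fail.
- If $N$ is known, then two walkers determine almost every $P$ (Theorem 3).
- The linear order in Theorem 1 is optimal. Without its rank condition, quadratically many walkers can be necessary (Theorem 4).

Section 2 describes the model and our main tool, an operation that resets two walkers while preserving the others. Sections 3 and 4 give the recovery theorems, and Section 5 gives the lower bounds. Appendix A lists the symbols, and Appendices B–E contain the proofs.

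## 2 RWIG IN THE STEADY STATE

### 2.1 Contact sequences

Let $P$ be an irreducible $N\times N$ stochastic matrix with $N\ge2$. Vectors are rows, $u$ is the all-one vector, and $e_x$ is a standard basis vector. The walkers $w_1,\dots,w_M$ start independently from the steady state $s=sP$ and move independently according to $P$. The contact graph $G_k$ links the walkers that share a state at time $k$.

We compare $P$ with a second irreducible chain $P'$ on $N'$ states, whose quantities carry a prime. The chains are **$M$-equivalent** if, with $M$ walkers, they give the same distribution of $(G_0,G_1,\dots)$. This implies $m$-equivalence for all $m\le M$. By a standard argument, recalled in Appendix B, it suffices to compare $N^M+(N')^M$ consecutive contact graphs. For an aperiodic chain, the ergodic theorem shows that one infinite contact sequence determines the distribution almost surely.

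### 2.2 What contacts cannot reveal

**Definition 1.** The chain $P'$ is a *moving relabeling* of $P$ if there are bijections $g_0,g_1,\dots$ from the states of $P$ to those of $P'$ such that
$$s'_{g_k(x)}=s_x,\qquad P'_{g_k(x)\,g_{k+1}(y)}=P_{xy}\qquad\text{for all }k,x,y. \tag{1}$$
It is a *relabeling* if the $g_k$ can be chosen equal.

Applying $g_k$ at time $k$ turns walks of $P$ into walks of $P'$ with the same contacts. Thus a moving relabeling is $M$-equivalent to $P$ for every $M$. For example, contacts cannot distinguish
$$\begin{bmatrix}0.9&0.1\\0.1&0.9\end{bmatrix}\quad\text{from}\quad\begin{bmatrix}0.1&0.9\\0.9&0.1\end{bmatrix}.$$
Condition (1) forces all $g_k$ to be equal if $s$ has distinct entries, or if all diagonal entries of both chains exceed $1/2$.

### 2.3 Resetting a pair of walkers

The *Drazin inverse* $P^D$ is the unique matrix that commutes with $P$ and satisfies $P^DPP^D=P^D$ and $P^{n+1}P^D=P^n$ for large $n$. Every square matrix has a Drazin inverse, which is a polynomial in that matrix [9, Ch. 7]. Put
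$$Q=PP^D,\qquad C=PQ .$$
The matrix $Q$ is a projection, and $Q=I$ exactly when $P$ is nonsingular. The *core* $C$ satisfies $C^n=P^n$ for $n\ge N$, and $C=P$ exactly when $\operatorname{rank}P^2=\operatorname{rank}P$.

Let $p$ be the period of $P$. For a cyclic class $c$, let $c+1$ be the next class, and let $s_c$ be $s$ conditioned on $c$. Thus $(s_c)_x=ps_x$ for $x\in c$.

Joint distributions of the walkers lie in $(\mathbb R^N)^{\otimes M}$. Bold matrices denote Kronecker powers, as in $\mathbf P=P^{\otimes M}$, and $\mathbf 1$ is the all-one column. For a set $\mathcal A$ of walkers, let $E_{\mathcal A}$ be the diagonal zero-one matrix that keeps the configurations in which these walkers share a state. If $T$ is a product of matrices $E_{\mathcal A}$ and $\mathbf P$, then $s^{\otimes M}T\mathbf 1$ is the probability that prescribed groups meet at prescribed times.

**Definition 2.** A *test* is a pair $(T,T')$ obtained by evaluating, for both chains, the same real linear combination of products of the $E_{\mathcal A}$, $\mathbf P$ and permutations of the walkers. We name a test by its first component.

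Tests form a finite-dimensional algebra, so a limit of tests is a test. Permutations can be moved to the end of a product, where they fix $\mathbf 1$. Hence $M$-equivalent chains satisfy
$$s^{\otimes M}T\mathbf 1=(s')^{\otimes M}T'\mathbf 1\qquad\text{for every test}. \tag{2}$$

**Lemma 1.** *Let $P$ and $P'$ be $M$-equivalent, with $M\ge2$. Then they have the same period, and $\mathbf P^D$ and $\mathbf Q$ are tests. For all $i\ne j$ there is a test $R_{ij}$ that acts in each chain as follows.*

1. *On the walkers $w_i,w_j$ it maps $a\otimes b$ to $(au^T)(bu^T)\,s_c\otimes s_c$, whenever $a$ and $b$ are supported on the same cyclic class $c$.*
2. *On every other walker it acts as $Q$.*

The proof, in Appendix B, lets the pair mix and meet, runs time backward to a second meeting, and then lets the pair mix again. For the other walkers, the forward and backward steps cancel. The pair makes the backward trip together, so the possibly negative weights of that trip appear squared. Lemma 1 allows us to reuse the same walkers indefinitely.

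## 3 RECOVERING THE MARKOV GRAPH WITH $5N$ WALKERS

**Theorem 1.** *Let $P$ be an irreducible chain on $N$ states, and let $P'$ be any irreducible chain that is $5N$-equivalent to $P$.*

1. *We have $N'=N$, and there are bijections $g_0,g_1,\dots$ with $s'_{g_k(x)}=s_x$ and $C'_{g_k(x)\,g_{k+1}(y)}=C_{xy}$ for all $k,x,y$.*
2. *If $\operatorname{rank}P^2=\operatorname{rank}P$, then $P'$ is a moving relabeling of $P$.*

The rank condition holds for every nonsingular or diagonalizable $P$. In particular, it holds for the random walk on any connected weighted undirected graph. No rank condition is imposed on $P'$. By Section 2.2, part 2 says that $5N$ walkers already reveal everything that any number of walkers can reveal.

The proof is in Appendix C. Some walkers store reference vectors that distinguish the rows of $Q$, and the others repeatedly take measurements against these references. A reference that splits a group of rows into $d+1$ parts can be stored on $d$ walkers, so fewer than $N$ walkers store all the references. The Newton identities, used as in [1], are then needed only up to degree $N$.

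The construction draws on individualization and refinement [10] and on the annihilator polynomials of few-distance sets [11]. Interpolation on inner products is also used in [12], and algebras similar to our tests appear in [13].

## 4 RECOVERING THE MARKOV GRAPH WITH A CONSTANT NUMBER OF WALKERS

### 4.1 Three walkers

**Theorem 2.** *Let $P$ be irreducible and nonsingular, and suppose that the entries of $s$ are distinct. Every irreducible chain, of any size, that is $3$-equivalent to $P$ is a relabeling of $P$.*

Appendix D.1 gives the proof.

**Example 1.** The PATH rail network in [1, Appendix D] has 13 states. It is treated there with 28 walkers, one per directed link, and two candidate matrices remain. Its steady-state probabilities are distinct. In the labeling of [1], a cover of the network by disjoint directed cycles must use the links $\{1,3\}$, $\{2,5\}$, $\{4,6\}$, $\{9,11\}$, $\{10,13\}$ as 2-cycles, together with one orientation of the triangle $\{7,8,12\}$. The two resulting terms of $\det P$ have the same sign, so $P$ is nonsingular. Three walkers therefore determine $P$ up to relabeling.

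**Example 2.** The number three in Theorem 2 cannot be lowered. Take
$$v=\frac{(1,5,9,-7,-8)}{\sqrt{220}},\qquad s=\frac{(131,107,51,83,68)}{440}.$$
Then $vv^T=1$, $vu^T=vs^T=0$ and $v_x^2+2s_x=3/5$ for every $x$. The matrices
$$P_\lambda=(1-\lambda^2)\,u^Ts+(\lambda-\lambda^2)\,v^Tv+\lambda^2I$$
satisfy $P_\lambda P_\mu=P_{\lambda\mu}$ and have eigenvalues $1,\lambda,\lambda^2,\lambda^2,\lambda^2$. For $\lambda=\pm1/10$ they are positive stochastic matrices with steady state $s$. Every row of $P_\lambda$ has the same squared length,
$$\eta(\lambda)=(1-\lambda^2)^2ss^T+\lambda^4+\tfrac35\lambda^2(1-\lambda^2).$$
Hence two walkers meet at all of the times $k_0<\dots<k_n$ with probability $ss^T\prod_{i=1}^n\eta(\lambda^{k_i-k_{i-1}})$. These probabilities determine the distribution of the contact sequence, and $\eta$ is even. Thus $P_{1/10}$ and $P_{-1/10}$ are $2$-equivalent. Both satisfy the hypotheses of Theorem 2, but their spectra differ.

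### 4.2 Two walkers

Example 2 exploits the fact that one eigenvalue is the square of another. Such relations are exceptional.

**Theorem 3.** *For Lebesgue-almost every $N\times N$ stochastic matrix $P$, every irreducible chain on at most $N$ states that is $2$-equivalent to $P$ is a relabeling of $P$.*

Appendix D.2 proves this under three explicit conditions that hold almost everywhere.

## 5 LOWER BOUNDS ON THE NUMBER OF WALKERS

We say that $M$ walkers *confuse* two irreducible chains on $N$ states if the chains are $M$-equivalent but are not moving relabelings of each other.

**Theorem 4.**

1. *For every $N\ge2$, there are two reversible chains, each with distinct steady-state probabilities, that $N-1$ walkers confuse.*
2. *There is a constant $\alpha>0$ such that, for infinitely many $N$, there are two symmetric nonsingular chains that $\lfloor\alpha N\rfloor$ walkers confuse.*
3. *Let $N=a+b$ with $a,b\ge2$ coprime. There are two chains with positive entries and $P^2=(P')^2=u^Tu/N$ that $ab-1$ walkers confuse. Even the unordered lists of entries of $W$ and $W'$ differ.*

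Parts 1 and 2 show that Theorem 1 has the optimal order, and that neither hypothesis of Theorem 2 can be dropped. For $N\ge7$, part 3 allows $|a-b|\le4$, so that $ab\ge N^2/4-4$. The quadratic order in [1, Theorem 4] therefore cannot be improved for unrestricted chains, however long the observation window. The rank condition cannot even be weakened to $\operatorname{rank}P^3=\operatorname{rank}P^2$.

The proofs are in Appendix E. Part 2 uses the graphs of Cai, Fürer and Immerman [14]. Part 3 adapts the rotating coprime polygons of Hordan, Derksen, Petrache and Dym [12].

## 6 DISCUSSION

In the worst case, chains with $\operatorname{rank}P^2=\operatorname{rank}P$ require between $N$ and $5N$ walkers. Nonsingular chains with distinct steady-state probabilities require exactly three. Unrestricted chains can require quadratically many, although $5N$ walkers always determine the core.

These results concern exact contact probabilities. They use longer windows than the two time slots of [1], and the tests may have very large coefficients. We do not claim an efficient or numerically stable estimator. The length of the contact sequence needed for a given accuracy remains open. So do the best constant in Theorem 1 and the validity of Theorem 3 when $N$ is unknown.

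## APPENDIX A: SYMBOLS

| Symbol | Meaning |
|---|---|
| $s$, $S$ | steady-state vector and $\operatorname{diag}(s)$ |
| $p$, $c$, $s_c$ | period, cyclic class, steady state conditioned on $c$ |
| $P^D$, $Q$, $C$ | Drazin inverse, projection $PP^D$, core $PQ$ |
| $E_{\mathcal A}$, $R_{ij}$ | co-location projection and reset of a pair |
| $q_x$ | the row $e_xQ$ |
| $L_c$, $H_c$ | the set $\{q_x:x\in c\}$ and its linear span |
| $A^{\odot r}$ | entrywise $r$th power |
| $\langle a,b\rangle$ | standard inner product $ab^T$ |

Matrices act on the right, so products are applied from left to right.

## APPENDIX B: PROPERTIES OF TESTS

### B.1 A finite window suffices

This is the usual dimension argument for functions of Markov chains [3], [4]. Let $U_k$ be spanned by the images of $(s^{\otimes M},(s')^{\otimes M})$ under products of the $E_{\mathcal A}$ and at most $k$ factors $\mathbf P$. These spaces increase, and once two consecutive ones coincide they remain constant. They lie in a space of dimension $K=N^M+(N')^M$, so $U_{K-1}$ contains them all. If $G_0,\dots,G_{K-1}$ have the same distribution in both chains, then the two components of every element of $U_{K-1}$ have equal sums. All co-location probabilities therefore agree, and inclusion–exclusion gives $M$-equivalence.

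### B.2 Proof of Lemma 1

Two walkers that start in the same cyclic class meet almost surely, and otherwise they never meet. The probability that they ever meet is thus $1/p$, so the periods agree.

The defining equations show that $\mathbf P^D\oplus(\mathbf P')^D$ is the Drazin inverse of $\mathbf P\oplus\mathbf P'$. It is therefore a polynomial in that matrix. Hence $\mathbf P^D$ and $\mathbf Q$ are tests.

Similarly, $(P^D)^p$ is the Drazin inverse of $P^p$ and a polynomial in $P^p$. It follows that $Q=P^p(P^D)^p$ preserves each cyclic class, and that $P^D=P^{p-1}(P^D)^p$ moves each class one step back. Since $P^nQ=QP^n=P^n$ for large $n$, we also have
$$s_cQ=s_c,\qquad Qu^T=P^Du^T=u^T .$$

For a positive multiple $n$ of $p$, consider the test
$$F_n=\sum_{t=0}^{p-1}\mathbf P^{\,n+t}\,E_{ij}\,(\mathbf P^D)^{2n}\,E_{ij}\,\mathbf P^{\,n-t}.$$
Each summand acts as $Q$ on every walker other than $w_i,w_j$. Put $B=(P^D)^{2n}$. On the pair, the entry of $F_n$ from $(x_1,x_2)$ to $(y_1,y_2)$ is
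$$\sum_{t=0}^{p-1}\sum_{v,z}(P^{n+t})_{x_1v}(P^{n+t})_{x_2v}\;B_{vz}^2\;(P^{n-t})_{zy_1}(P^{n-t})_{zy_2}. \tag{3}$$
It vanishes unless $x_1,x_2,y_1,y_2$ lie in one class $c$. In that case only $v,z\in c+t$ contribute.

On these terms each entry of a power of $P$ equals $(1+o(1))\,p$ times the steady-state probability of its target, uniformly as $n\to\infty$. All terms are nonnegative, and the classes $c+t$ cover all states. Thus (3) equals
$$(1+o(1))\,p^2\gamma_n\,(s_c)_{y_1}(s_c)_{y_2},\qquad \gamma_n=\sum_{v,z}s_v^2B_{vz}^2>0 .$$
Finally, $\gamma_n=s^{\otimes M}E_{ij}(\mathbf P^D)^{2n}E_{ij}\mathbf 1$ has the same value in both chains by (2). Hence $R_{ij}=\lim_n F_n/(p^2\gamma_n)$ is a test with the stated action. ∎

## APPENDIX C: PROOF OF THEOREM 1

Take $M=5N$. Counting isolated walkers as cliques, the largest number of cliques that can occur in $G_0$ is $\min(M,N)$ in one chain and $\min(M,N')$ in the other. Hence $N'=N$.

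### C.1 Elementary operations

We treat both chains at once. A class $c$ may belong to either chain, and $q_x$, $L_c$, $H_c$ refer to that chain. Every vector in $H_c$ is supported on $c$ and fixed by $Q$, and $s_c\in H_c$. The set $L_c$ has at most $N$ elements, each with coordinate sum one.

We apply tests to linear combinations of tensor products whose factors all lie in the same $H_c$. A walker *holds* its factor. An unused walker holds $s_c$ and is *idle*, and the other walkers are *busy*. By Lemma 1, the following tests change only the walkers that they name.

- **Create.** On a set $\mathcal A$ of $m$ idle walkers, $E_{\mathcal A}\mathbf Q$ produces $\sum_{\ell\in L_c}\kappa_m(\ell)\,\ell^{\otimes m}$, where $\kappa_m(\ell)=\sum_{x\in c:\,q_x=\ell}(s_c)_x^m>0$.
- **Dot.** If $w_i,w_j$ hold $a,b$, then $E_{ij}R_{ij}$ makes both idle and multiplies by $\langle a,b\rangle$.
- **Drop.** If $w_i$ holds $\ell\in L_c$ and $w_j$ is idle, then $R_{ij}$ makes $w_i$ idle.

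We reserve one idle walker for dropping, so up to $5N-1$ walkers may be busy. Permutations of the walkers are tests, so we need not track positions.

We also use **filtering**. Suppose that a test multiplies each of finitely many tensors $v$ by a scalar $\theta(v)$. For any function $F$, an interpolating polynomial in that test multiplies each $v$ by $F(\theta(v))$. This needs no additional walkers.

**Lemma 2 (copying).** *There is a test that turns $\ell^{\otimes(N-1)}$ into $\ell^{\otimes N}$ for every $c$ and every $\ell\in L_c$. It uses at most $3N-2$ busy walkers.*

*Proof.* Distinct elements of $L_c$ are not proportional. Fix $\ell$, and for each other element choose a linear functional that vanishes there but not at $\ell$. The tensor product of these functionals, padded with coordinate sums to $N-1$ factors, isolates $\ell^{\otimes(N-1)}$. Thus the tensors $\ell^{\otimes(N-1)}$ are linearly independent, and their Gram matrix is nonsingular.

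Let $T_1$ create $2N-1$ copies of a row and dot $N-1$ of them with the input. It maps
$$\ell^{\otimes(N-1)}\longmapsto\sum_{\tilde\ell\in L_c}\langle\ell,\tilde\ell\rangle^{N-1}\kappa_{2N-1}(\tilde\ell)\,\tilde\ell^{\otimes N}.$$
Let $T_2$ be $T_1$ followed by dropping one copy. For every $c$, the test $T_2$ acts invertibly on the span of the $\ell^{\otimes(N-1)}$. By the Cayley–Hamilton theorem, one polynomial $\psi(T_2)$ inverts it on all these spans. The test $\psi(T_2)T_1$ has the required action. ∎

### C.2 Storing reference vectors

A *record* of length $h$ is a tuple $\omega=(c;\ell_1,\dots,\ell_h)$ with $\ell_j\in L_c$. For $0\le j\le h$, the *$j$-address* of $\ell\in L_c$ is $(\langle\ell_1,\ell\rangle,\dots,\langle\ell_j,\ell\rangle)$. The elements with a given $j$-address form a *$j$-cell*.

A nonempty set $\Omega$ of records of length $h$ is *uniform* if, for each $1\le j\le h$,

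- the set $Z_j$ of $j$-addresses that occur is the same for all records in $\Omega$, and
- $\ell_j$ has the same $j$-address in all these records and is alone in its $j$-cell.

The set $Z_0$ consists of the empty address. Let $d_j+1$ be the largest number of elements of $Z_j$ that extend one element of $Z_{j-1}$, and put $\delta_j=d_1+\dots+d_j$. Since $|Z_j|\ge|Z_{j-1}|+d_j$, we have
$$\delta_h\le|Z_h|-1\le N-1. \tag{4}$$
Let $[\omega]$ be the tensor in which $d_j$ walkers hold $\ell_j$, for each $j$, and the others are idle. We write $[\omega]\otimes v$ when $v$ is placed on some of the idle walkers.

**Lemma 3.** *Let $\Omega$ be uniform, $z\in Z_h$ and $m\ge1$. There is a test that, for every $\omega\in\Omega$, maps*
$$[\omega]\longmapsto\sum_{\ell\text{ with address }z}\mu(\omega,\ell)\,[\omega]\otimes\ell^{\otimes m},\qquad\mu(\omega,\ell)>0 .$$
*It uses at most $\max(4\delta_h,\,3\delta_h+m)$ busy walkers.*

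*Proof.* We first select a cell by consuming copies of the references. For $j\le h$ and $z\in Z_j$, put
$$f_z(\xi)=\prod_{i=1}^{j}\ \prod_{\substack{\beta\ne z_i\\(z_1,\dots,z_{i-1},\beta)\in Z_i}}\frac{\xi_i-\beta}{z_i-\beta}.$$
This polynomial has degree at most $d_i$ in $\xi_i$ and equals one at $z$. It vanishes at every other element of $Z_j$, as one sees from the first coordinate in which that element differs from $z$.

Suppose that we are given $d_i$ copies of $\ell_i$ for each $i\le j$. For a monomial $\prod_i\xi_i^{n_i}$ of $f_z$, create $\delta_j+m$ copies of a row, and for each $i$ dot $n_i$ of them with copies of $\ell_i$. Drop the remaining given copies and all but $m$ of the new ones. The linear combination of these tests with the coefficients of $f_z$ produces
$$\sum_{\ell\text{ with }j\text{-address }z}\kappa_{\delta_j+m}(\ell)\,\ell^{\otimes m}.$$
This *selection* consumes the given copies and needs $\delta_j+m$ further walkers.

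Next we show by induction on $j$ that a test can *double* the first $j$ references. It turns $d_i$ copies of $\ell_i$ into $2d_i$ copies for all $i\le j$, up to a positive factor depending on $\omega$, and uses at most $4\delta_j$ busy walkers. There is nothing to do for $j=0$, and nothing new if $d_j=0$. Otherwise:

1. Double the first $j-1$ references. At most $4\delta_{j-1}+d_j$ walkers are busy.
2. Select the cell $\{\ell_j\}$ with $m=2d_j$. At most $(2\delta_{j-1}+d_j)+(\delta_j+2d_j)=3\delta_{j-1}+4d_j$ walkers are busy. We are left with $d_i$ copies of $\ell_i$ for $i<j$, and $2d_j$ copies of $\ell_j$.
3. Double the first $j-1$ references again. At most $4\delta_{j-1}+2d_j$ walkers are busy.

All three counts are at most $4\delta_j$. To prove the lemma, double all $h$ references and spend the extra copies on selecting the cell $z$. ∎

A uniform set $\Omega$ is *reachable* if some test maps $(s^{\otimes M},(s')^{\otimes M})$ to $\sum_{\omega\in\Omega}\mu(\omega)[\omega]$ with all $\mu(\omega)>0$. Here each summand is placed in the component of its own chain. By (2), the two chains receive the same total weight. Therefore **every reachable set contains records of both chains**.

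**Lemma 4.** *There is a reachable set of records, of some length $h$, in which every $h$-cell of every record is a singleton.*

*Proof.* Apply $E_{\{1,\dots,M\}}$ and then the test $\lim_n\mathbf P^{pn}$. The result is a positive combination of all the tensors $s_c^{\otimes M}$, so the set of all records of length zero is reachable.

Now let $\Omega$ be reachable, and suppose that some $\omega^*\in\Omega$ has an $h$-cell, with address $z$, containing at least two elements. Choose $\ell^*$ of largest norm in this cell. Lemma 3 produces a positive combination of the tensors $[\omega]\otimes\ell^{\otimes(N-1)}$, where $\omega\in\Omega$ and $\ell$ has address $z$. Define the *type* of $(\omega,\ell)$ as the number $\langle\ell,\ell\rangle$ together with the set
$$\bigl\{\bigl(h\text{-address of }\tilde\ell,\ \langle\ell,\tilde\ell\rangle,\ \langle\tilde\ell,\tilde\ell\rangle\bigr):\tilde\ell\in L_c\bigr\}. \tag{5}$$

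We claim that we can filter by type. Making two extra copies of $\ell$ by Lemma 2 and dotting them multiplies by $\langle\ell,\ell\rangle$. To decide whether a triple $(\tilde z,\beta,\gamma)$ with $\tilde z\in Z_h$ belongs to (5), use Lemma 3 to append a positive combination of the tensors $\tilde\ell^{\otimes(N-1)}$ from the cell $\tilde z$. Copying and dotting multiplies each term by $\langle\ell,\tilde\ell\rangle$ or by $\langle\tilde\ell,\tilde\ell\rangle$. Filter to retain the terms in which these numbers are $\beta$ and $\gamma$, and then drop all copies of $\tilde\ell$. The whole test multiplies $[\omega]\otimes\ell^{\otimes(N-1)}$ by a number that is positive if the triple belongs to (5), and zero otherwise. Only finitely many triples occur, which proves the claim.

By (4), at most $5N-5$ walkers are busy while Lemma 3 is applied. At most $\delta_h+(N-1)+1+(3N-2)\le5N-3$ are busy during copying.

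Retain the pairs with the type of $(\omega^*,\ell^*)$, and extend their records by $\ell_{h+1}=\ell$. The set $Z_{h+1}$ and the $(h+1)$-address of $\ell$ are the same for all of them. The type also shows that $\ell$ has the largest norm in its $h$-cell. If $\tilde\ell$ has the same $(h+1)$-address as $\ell$, then
$$\|\tilde\ell-\ell\|^2=\|\tilde\ell\|^2-\|\ell\|^2\le0,$$
so $\tilde\ell=\ell$. The extended records thus form a uniform set. Dropping $N-1-d_{h+1}$ copies of $\ell$ shows that this set is reachable.

The chosen cell of $\omega^*$ has split, so $|Z_{h+1}|>|Z_h|$. Since there are at most $N$ addresses, the process terminates. ∎

### C.3 Comparing the two chains

A *balanced word* on $r$ walkers is a product of matrices $E_{\mathcal A}$ with $\mathcal A\subseteq\{1,\dots,r\}$ and equally many factors $\mathbf P$ and $\mathbf P^D$, followed by $\mathbf Q$. It maps $H_c^{\otimes r}$ into itself and acts as $Q$ on every other walker.

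**Lemma 5.** *There is a bijection $c\mapsto c'$ between the cyclic classes of $P$ and $P'$, with $(c+1)'=c'+1$, that has the following property. For every $c$ there is a linear bijection $\varphi:H_c\to H_{c'}$ that preserves coordinate sums and maps $s_c$ to $s_{c'}$, such that $\varphi^{\otimes r}$ intertwines the two versions of every balanced word on $r\le N$ walkers.*

*Proof.* Take $\Omega$ from Lemma 4. Each record lists its set $L_c$ as $(\ell(z))_{z\in Z_h}$. Lemma 3 with $m=1$ appends $\ell(z)$ to $[\omega]$ with a positive factor. Dropping $\ell(z)$ gives a test that multiplies $[\omega]$ by this factor, so filtering can cancel it. We can therefore append $\ell(z)$ exactly, with at most $4N-4$ busy walkers.

Append $\ell(z_1),\dots,\ell(z_r)$ and apply a balanced word $T$ to these $r$ walkers. Then, one at a time, append $\ell(\tilde z_i)$ and dot it with the $i$th of them. This uses at most $5N-4$ busy walkers and multiplies $[\omega]$ by
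$$\bigl\langle(\ell(z_1)\otimes\dots\otimes\ell(z_r))\,T,\ \ell(\tilde z_1)\otimes\dots\otimes\ell(\tilde z_r)\bigr\rangle. \tag{6}$$
Similarly, dotting $\ell(z)$ with an idle walker multiplies $[\omega]$ by $\langle s_c,\ell(z)\rangle$.

Replace $\Omega$ by a minimal reachable subset. All these numbers are then constant on $\Omega$, since otherwise filtering would give a smaller reachable set. Choose a record of each chain from $\Omega$, with classes $c,c'$ and lists $\ell(z),\ell'(z)$.

The case $r=1$, $T=\mathbf Q$ of (6) shows that the two lists have the same Gram matrix. Hence $\ell(z)\mapsto\ell'(z)$ extends to an isometry $\varphi$ of $H_c$ onto $H_{c'}$. It preserves coordinate sums, because all listed vectors have sum one. It maps $s_c$ to $s_{c'}$, because their inner products with the lists agree. Equality of the numbers (6) gives the intertwining.

For $1\le t<p$, define the map $H_{c+t}\to H_{c'+t}$ by $aP^t\mapsto\varphi(a)(P')^t$. It has the same properties. Indeed, $P^t$ maps $H_c$ bijectively onto $H_{c+t}$, preserves sums and takes $s_c$ to $s_{c+t}$, and $\mathbf P^tT(\mathbf P^D)^t\mathbf Q$ is balanced whenever $T$ is. ∎

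### C.4 Proof of part 1

Fix $c$, $c'$ and $\varphi$ as in Lemma 5. For $k\ge0$ and $x\in c+k$, define an operator on $H_c$ by
$$aY_{k,x}=(aP^k)_x\;q_x(P^D)^k .$$
For $y\in c+k+1$, direct calculation gives
$$s_cY_{k,x}u^T=ps_x,\qquad s_cY_{k,x}Y_{k+1,y}u^T=ps_xC_{xy}. \tag{7}$$
In particular, $Y_{k,x}\neq0$.

The balanced word $\mathbf P^kE_{\{1,\dots,r\}}(\mathbf P^D)^k\mathbf Q$ acts on $H_c^{\otimes r}$ as $\sum_xY_{k,x}^{\otimes r}$. After identifying $H_c$ with $H_{c'}$ by $\varphi$, Lemma 5 gives
$$\sum_{x\in c+k}Y_{k,x}^{\otimes r}=\sum_{x\in c'+k}(Y'_{k,x})^{\otimes r},\qquad 1\le r\le N .$$
Choose a linear functional that is injective on the finite set consisting of these operators and zero. Its values on the two families have equal power sums up to order $N$. Pad both lists of values with zeros to length $N$. By the Newton identities they agree as multisets, and hence so do the two families of nonzero operators.

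There is therefore a bijection $g_k:c+k\to c'+k$ with $Y'_{k,g_k(x)}=Y_{k,x}$. Combining all classes $c$ gives a bijection $g_k$ of the whole state space. Equation (7) proves part 1 when $y$ lies in the class following that of $x$. For all other pairs, both core entries are zero. ∎

### C.5 Proof of part 2

Assume that $C=P$. By part 1, it suffices to show that $V=P'-C'$ is zero. If $N=2$, zero has multiplicity at most one as an eigenvalue of $P'$, and we are done. Let $N\ge3$.

The balanced words
$$E_{12}\,\mathbf P\,E_{13}\,\mathbf P^D\mathbf Q\qquad\text{and}\qquad E_{12}\,\mathbf Q\mathbf P\,E_{13}\,\mathbf P^D\mathbf Q$$
coincide for $P$. By Lemma 5, they coincide for $P'$ on every $H_{c'}^{\otimes3}$. Apply both to $s_{c'}\otimes s_{c'}\otimes a$, sum over the states of the first and third walkers, and subtract. We obtain
$$\sum_{x\in c'}\sum_y(s'_x)^2\,V_{xy}\,(aP')_y\;q'_x=0\qquad\text{for all }a\in H_{c'} .$$
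The left side is a linear map of $a$ from $H_{c'}$ to itself. Take its trace, use $(q'_xP')_y=C'_{xy}$, and sum over the classes. This gives
$$\sum_{x,y}(s'_x)^2V_{xy}C'_{xy}=0. \tag{8}$$

The tests $E_{12}\mathbf PE_{12}$ and $E_{12}\mathbf Q\mathbf PE_{12}$ also coincide for $P$. By (2),
$$\sum_{x,y}(s'_x)^2\bigl((P'_{xy})^2-(C'_{xy})^2\bigr)=0 .$$
Subtracting twice (8) leaves $\sum_{x,y}(s'_x)^2V_{xy}^2=0$. Hence $V=0$. ∎

## APPENDIX D: THREE AND TWO WALKERS

### D.1 Proof of Theorem 2

Take $M=3$ and $E=E_{123}$. By Lemma 1, in either chain the test $T_n=E(\mathbf QE)^nR_{23}E$ acts on the span of the tensors $e_x^{\otimes3}$ by the matrix
$$X_n=(Q^{\odot3})^n\,Q\,(pS)^2 .$$
For $P$ we have $Q=I$. Applying (2) to $ET_n^m$ gives
$$(s')^{\odot3}(X'_n)^mu^T=\sum_xs_x^3(ps_x)^{2m}\qquad(m\ge0).$$
The characteristic polynomial of $X'_n$ annihilates this sequence. Hence every $(ps_x)^2$ is an eigenvalue of $X'_n$, for every $n$.

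Applying (2) to $E_{12}(\mathbf QE_{12})^n$ gives
$$(s')^{\odot2}\bigl((Q')^{\odot2}\bigr)^nu^T=ss^T\qquad(n\ge0).$$
The nonnegative matrix $(Q')^{\odot2}$ thus has bounded powers, so its spectral radius is at most one.

Order the states so that $Q'$ is block triangular, with diagonal blocks given by the strongly connected components of its nonzero pattern. Each diagonal block $B$ satisfies $B^2=B$. The matrix $X'_n$ is block triangular in the same way. Its corresponding block is $(B^{\odot3})^nB(pS'_B)^2$, where $S'_B$ is the matching block of $S'$. If $B^{\odot3}$ has spectral radius less than one, this block tends to zero as $n\to\infty$.

We claim that otherwise $B=[1]$. Let $v$ be a positive right Perron vector of the irreducible matrix $B^{\odot2}$, and put $A_{xy}=B_{xy}^2v_y/v_x$. The row sums of $A$ are at most one. The matrix $A^{\odot3/2}$ is irreducible and substochastic. It is similar to the entrywise absolute value of $B^{\odot3}$, so its spectral radius is at least one. All its row sums must therefore equal one. From
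$$1=\sum_yA_{xy}^{3/2}\le\sum_yA_{xy}\le1$$
we see that every row has exactly one nonzero entry. Thus $B$ is a weighted cycle and is invertible. Now $B^2=B$ gives $B=I$, and irreducibility gives $B=[1]$.

Taking $n$ large, we conclude that every $s_x$ equals $s'_y$ for some state $y$ with $Q'_{yy}=1$. The numbers $s_x$ are distinct and sum to one, so these are all the states of $P'$. Hence $N'=N$. The projection $Q'$ has trace $N$, so $Q'=I$. Relabel $P'$ so that $s'=s$.

In both chains $T_0$ now acts by $(pS)^2$, whose diagonal entries are distinct. Multiplying $E$ by a suitable polynomial in $T_0$ gives a test $F_x$ that is the coordinate projection onto $e_x^{\otimes3}$ in both chains. Equation (2) for $F_x\mathbf PF_y$ reads $(s_xP_{xy})^3=(s_xP'_{xy})^3$. Therefore $P'=P$. ∎

### D.2 Proof of Theorem 3

Let $\lambda_1=1,\lambda_2,\dots,\lambda_N$ be the eigenvalues of $P$. Put $n=N(N+1)/2$ and
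$$f(t)=s^{\otimes2}E_{12}\mathbf P^tE_{12}\mathbf 1=\sum_{x,y}s_x^2(P^t)_{xy}^2 .$$
Consider the following conditions.

- (a) The matrix $P$ is positive and nonsingular, and $s$ has distinct entries.
- (b) The numbers $\lambda_2,\dots,\lambda_N$ are multiplicatively independent.
- (c) The Hankel matrix $(f(i+j))_{0\le i,j<n}$ is nonsingular.

*The conditions imply recovery.* On symmetric tensors, $P'\otimes P'$ has the eigenvalues $\lambda'_i\lambda'_j$ with $i\le j$. Its characteristic polynomial there has degree at most $n$ and annihilates the sequence $f$. The same is true for $P\otimes P$. By (c), the minimal polynomial of $f$ has degree $n$. Hence $N'=N$, and the two lists of pairwise products coincide. By (b), these products are distinct.

Both $\lambda'_i=\lambda'_1\lambda'_i$ and its square are thus monomials of degree at most two in $\lambda_2,\dots,\lambda_N$. By (b), $\lambda'_i$ has degree at most one. The $\lambda'_i$ are distinct, so the two chains have the same simple spectrum.

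Let $\Pi_i$ be the spectral projections of $P$, with $\Pi_1=u^Ts$. The spectral projection of $P\otimes P$ for $\lambda_i$ is $\Pi_1\otimes\Pi_1$ if $i=1$, and $\Pi_i\otimes\Pi_1+\Pi_1\otimes\Pi_i$ otherwise. It is given by the same polynomial in both chains, so it is a test. Placed between two factors $E_{12}$, it acts on the span of the $e_x\otimes e_x$ as $\Pi_1S$ or $2\Pi_iS$, respectively.

Since $\sum_i\Pi_i=I$, some test acts on this span as $S$ in one chain and as $S'$ in the other. By (2), $\sum_xs_x^m=\sum_x(s'_x)^m$ for all $m\ge2$, so we may relabel $P'$ to have $s'=s$. As in D.1, interpolation yields the projections onto $e_x\otimes e_x$. Then (2) gives $(s_xP_{xy})^2=(s_xP'_{xy})^2$, so $P'=P$.

*The conditions hold almost everywhere.* Among positive stochastic matrices, their failure is the vanishing of one of countably many rational functions of $P$. For (b), write a possible relation as a difference of two monomials, and take its product over all orderings of $\lambda_2,\dots,\lambda_N$. The result is symmetric, and hence a polynomial in the entries of $P$. It therefore suffices to find one matrix satisfying (a)–(c).

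Choose a positive probability vector $s$ with distinct entries, and let $v_1=s^{\odot1/2}$. The vector $v_1S$ is not parallel to $v_1$. For $N\ge3$, the compression of $S$ to $v_1^\perp$ is not scalar, because its eigenvalues strictly interlace those of $S$. Hence almost every completion to an orthonormal basis $v_1,\dots,v_N$ has $v_iSv_j^T\ne0$ for all $i,j$. Take small, positive, multiplicatively independent numbers $\lambda_2,\dots,\lambda_N$, and put
$$P=S^{-1/2}\Bigl(\sum_i\lambda_iv_i^Tv_i\Bigr)S^{1/2}.$$
This matrix is stochastic with steady state $s$, and it satisfies (a) and (b). Moreover,
$$f(t)=\sum_{i,j}(v_iSv_j^T)^2(\lambda_i\lambda_j)^t$$
is a sum of $n$ distinct exponentials with positive coefficients, which gives (c). ∎

## APPENDIX E: PROOF OF THEOREM 4

Fix a partition of the walkers at each time $0\le k<K$. Let $B_{i,k}$ be the block containing $w_i$ at time $k$, where blocks at different times are regarded as different. The probability that the walkers in every block share a state is
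$$\sum_\chi\ \prod_{i=1}^M\Bigl(s_{\chi(B_{i,0})}\prod_{k=0}^{K-2}P_{\chi(B_{i,k})\,\chi(B_{i,k+1})}\Bigr), \tag{9}$$
where $\chi$ assigns a state to each block. By Möbius inversion, these probabilities determine the distribution of the contact sequence. We view the blocks as the nodes of a layered multigraph, with one arc for each step of each walker.

**Part 1.** Choose a positive probability vector $s$ with distinct entries. A small change in the constant term of $\prod_x(z-s_x)$ gives a different set of distinct positive roots $s'_x$. By the Newton identities, $s$ and $s'$ have the same power sums up to order $N-1$. The chains $u^Ts$ and $u^Ts'$ are reversible. For each of them, (9) is a product of power sums of order at most $M$. They are therefore $(N-1)$-equivalent, while the first equation in (1) cannot hold.

**Part 2.** We use the following consequence of [14], [15]; see [16] for the uncolored construction. There is $\alpha_0>0$ such that, for infinitely many $N$, two nonisomorphic simple graphs on $N$ nodes receive equally many homomorphisms from every graph of treewidth at most $\alpha_0N$.

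For each of these two graphs, with adjacency matrix $A$ and degree matrix $\Delta$, put
$$P=\frac45I+\frac{A-\Delta+u^Tu}{5N}.$$
This matrix is positive, symmetric and stochastic. Its diagonal entries exceed $1/2$, so it is nonsingular. By Section 2.2, a moving relabeling between the two chains would be an isomorphism of the graphs.

The layered graph in (9) has treewidth at most $2M-1$. Expand every factor $P$ in terms of $I$, $A$, $\Delta$ and $u^Tu$. These four choices respectively contract the arc, keep it, contract it and attach a pendant node, or delete it. None of them raises the treewidth above $2M-1$. Parallel kept arcs can be merged, and a kept loop makes the term zero. Thus (9) is the same linear combination of homomorphism counts for both graphs. It has equal values when $2M\le\alpha_0N$, so we may take $\alpha=\alpha_0/2$.

**Part 3.** Let the state space be the disjoint union of $\mathbb Z_a$ and $\mathbb Z_b$. Define
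$$(V_\theta)_{xy}=\cos\Bigl(\theta+\frac{2\pi x}{a}+\frac{2\pi y}{b}\Bigr)\qquad(x\in\mathbb Z_a,\ y\in\mathbb Z_b),$$
and let all other entries be zero. All row and column sums of $V_\theta$ vanish, and $V_\theta^2=0$. Hence
$$P_\theta=\frac1N\Bigl(u^Tu+\frac12V_\theta\Bigr)$$
is positive and doubly stochastic, with $P_\theta^2=u^Tu/N$.

Expand (9) according to which arcs carry $V_\theta$. If a block is the head of one such arc and the tail of another, the term vanishes, because its state would have to lie in both $\mathbb Z_b$ and $\mathbb Z_a$. Otherwise, the $V_\theta$-arcs of different time steps share no block. Up to a constant, the sum over $\chi$ then factors into one sum per time step.

Each factor is a trigonometric polynomial in $\theta$ of degree at most $M$. Cyclically shifting the summation variables in $\mathbb Z_a$ or in $\mathbb Z_b$ shows that it has periods $2\pi/a$ and $2\pi/b$. Since $a$ and $b$ are coprime, it has period $2\pi/(ab)$, so it is constant when $M<ab$. All the chains $P_\theta$ are therefore $(ab-1)$-equivalent.

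The largest entry of $V_0$ is one, whereas every entry of $V_{\pi/(ab)}$ is less than one. The corresponding matrices $W=P_\theta/N$ thus have different lists of entries, which excludes a moving relabeling. ∎
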